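# How many nearest neighbors preserve the inside edges of Delaunay's complex, in growing and in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_N$ be drawn uniformly on a compact set $S\subset\mathbb R^d$, $d\ge2$. Let $K$ be the least $k$ for which the $k$-nearest neighbor restriction of Delaunay's complex suppresses no inside edge. We determine $K$ when $d\to\infty$ and $S$ is convex, with inradius at least five times the radius of a ball expected to hold $\ln N$ points. This allows $d$ proportional to $\ln N$. We obtain $K\sim d\,2^dI^{-1}(\alpha)$, where $I$ is an explicit rate function and $\alpha$ measures the effective sample size. The fluctuations are Gumbel if moreover $d/\ln\ln N\to\infty$. For fixed $d$ and a fixed $S$ with negligible boundary, the number of suppressed inside edges is asymptotically Poisson at the threshold, with an explicit mean. We also give a finite-sample bound for every $S$.

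## 1 Introduction

### 1.1 Restricting Delaunay's complex

To estimate a density support, Aaron [1] removes from Delaunay's complex the edges of which neither endpoint is among the $k$ nearest neighbors of the other. An edge $xy$ is *inside* if both balls of radius $|x-y|$ centered at $x$ and $y$ lie in $S$. Such edges should survive. The main theorem of [1] bounds the probability $P(N,k)$ that one of them is suppressed by

$$(1-2^{-d})^{k-1}(N-2)^{3/2}\sqrt{\pi/2}\;e^{1/(12(N-2))}+(1-2^{-d})^{N-2}.\tag{1}$$

That paper asks whether the resulting rule $k\approx1.5\ln N/|\ln(1-2^{-d})|$ is the right one.

The proof of (1) treats the empty ball of an edge as given, although this ball is chosen after seeing the sample. We compute the effect of that choice. It is polynomial in $k$ for fixed $d$, and exponential in $d$ when $d\asymp\ln N$.

### 1.2 Earlier work

Related results are of two kinds.

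- **Extremes in fixed dimension.** The order of the longest Delaunay edge is studied in [2, 3], and limit laws for Delaunay cells in [4]. Sambale, Schulte and Thäle [5] prove Gumbel laws for longest edges of empty region graphs, where each pair has one prescribed region. Calka, D'Errico and Enriquez [6] find the tail of the farthest vertex of a Voronoi cell by counting locally extremal vertices. We also use that device.
- **High dimension.** The typical Voronoi cell is studied in [7] as the zero cell of a hyperplane process, a representation that we borrow. Irlbeck, Kabluchko and Müller [8] give its first-order shape. Calka and Dadoun [9] treat the support function of a different model, the Poisson polytope in a ball.

To our knowledge, neither the large deviations of Delaunay edge lengths as $d\to\infty$ nor the law of $K$ has been determined.

### 1.3 The proposed results

For $s>0$ let $M(s)=s\int_0^\infty e^{-s\xi-\xi^2/2}d\xi\in(0,1)$. For $\beta>1/e$ let

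$$I(\beta)=\sup_{s>0}\inf_{q\ge0}\Phi(q,s,\beta),\qquad \Phi=(1-M(s))\,\beta e^{q/2}-\tfrac12\ln(1+q/s^2).$$

Section 2 replaces (1) by a bound valid for all $S$, $N$ and $d\ge2$ (Theorem 1).

Section 3 computes the probability that two points of a Poisson process are linked, and shows that $I$ is its rate function.

Section 4 contains the main result (Theorem 2): the value of $K$ when $d\to\infty$, for the convex supports described in the abstract, and its Gumbel law when $d/\ln\ln N\to\infty$.

Section 5 gives the limit of $P(N,k)$, with its constant, for fixed $d$ and a fixed support with negligible boundary (Theorem 3).

Section 6 shows that the rule of [1] is too large in fixed dimension, and that (1) is false in high dimension.

## 2 Upper bound on the probability of suppressing an inside edge

### 2.1 Hypotheses, definitions and notations

- We rescale $S$ to have volume $N$. Balls are open, and $\kappa_d$ is the volume of the unit ball.
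- A pair $x,y$ has *radius* $r=|x-y|/2$ and *size* $v=\kappa_dr^d$.
- $B_x,B_y$ are the balls of radius $2r$ centered at $x,y$. We put $U=B_x\cup B_y$ and $L=B_x\cap B_y$. The pair is inside if $U\subset S$.
- $A_x,A_y$ count the other sample points in $B_x,B_y$. An edge is suppressed if $A_x,A_y\ge k$.
- $W_k$ is the number of suppressed inside Delaunay edges, so $P(N,k)=P(W_k>0)=P(K>k)$.
- A ball whose boundary passes through $x$ and $y$ has *offset* $\eta$ if its center is at distance $\eta r$ from the midpoint. The pair is a Delaunay edge if one such ball is empty.

Define $a,b>0$ by $\operatorname{vol}L=(1+a)v$ and $1+a+b=2^d$. Put

$$Q(z)=1-a(z^2-1)-2b(z-1).$$

Let $\zeta>1$ be the root of $Q$, and let $\gamma_d=2\ln\zeta$. Since $2(z-1)<z^2-1$ for $z>1$, we have

$$\zeta^2>1+\frac1{2^d-1},\qquad \zeta<1+\frac1{2(2^d-1)}.$$

Hence $\gamma_d>|\ln(1-2^{-d})|$ and $\gamma_d\sim2^{-d}$.

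The weight $w_z=z^{\mathbf 1_{B_x}+\mathbf 1_{B_y}}$ satisfies $\int(w_z-1)=(z^2-Q(z))v$.

### 2.2 Theoretical study

**Lemma 1.** *Let $B$ be a ball through $x,y$ with offset $\eta$, and write $\operatorname{vol}(B\cap B_x)=(1+\delta(\eta))v$.*

1. *For $1\le z\le2$, $\int_{B\cap U}w_z\ge z^2(1+\delta(\eta))v$.*
2. *The function $\delta$ is nondecreasing and $\delta(0)=0$. For $\eta\le1$, $1+\delta(\eta)\ge\frac12(1+\eta^2)^{d/2}$.*
3. *If $\eta\le1/2$, then $B\subset U$.*
4. *For fixed $d$ and $\eta\to0$, $\delta(\eta)\sim d\eta^2/2$ and $\operatorname{vol}(B\setminus L)=O(v\eta^{d+1})$.*

*Proof.* By symmetry in $x,y$, the integral in (1) equals $z^2\operatorname{vol}(B\cap L)+2z\operatorname{vol}(B\cap B_x\setminus L)$, and $2z\ge z^2$.

Let $\varrho=\sqrt{1+\eta^2}$, and let $\vartheta$ be the angle of a uniform direction with a fixed axis. Polar coordinates at $x$ give

$$1+\delta=\frac{E\min(\varrho\cos_+\vartheta,1)^d}{E\cos_+^d\vartheta},\qquad \operatorname{vol}(B\setminus B_x)=v\,\frac{E(\varrho^d\cos_+^d\vartheta-1)_+}{E\cos_+^d\vartheta}.$$

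This proves the monotonicity and item 4. For $\eta\le1$, the half of $B$ facing $x$ lies in $B_x$, which completes item 2. Finally, $U$ contains the ball of radius $\sqrt3r$ about the midpoint, and $\eta+\varrho<\sqrt3$ for $\eta\le1/2$. ∎

We use the following theorem of Campi and Garatti [10]. Optimize a linear function over a compact convex subset of $\mathbb R^d$ under $n$ i.i.d. closed convex constraints. Assume that the feasible set has nonempty interior, and break ties by least norm. Then the probability that the optimum violates a set of constraints of measure $>\varepsilon$ is at most $P(\mathrm{Bin}(n,\varepsilon)\le d-1)$.

**Lemma 2.** *Draw $n$ i.i.d. points from an absolutely continuous law. The probability that some ball through $x,y$ is empty, and that all such empty balls have mass at least $\varepsilon$, is at most $P(\mathrm{Bin}(n,\varepsilon)\le d-1)$.*

*Proof.* Take $x=0$. Maximize $\langle c,y\rangle$ over $|c|\le H$ under the constraints $2\langle c,Y\rangle\le|Y|^2$, one for each drawn point $Y$. The constraints violated by $c$ are the points of $B(c,|c|)$.

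On the event considered, for $H$ large, the optimum satisfies $2\langle c,y\rangle\ge|y|^2$. Shrinking $B(c,|c|)$ towards $0$ then gives an empty ball through $x,y$. So $B(c,|c|)$ has mass at least $\varepsilon$. Apply the theorem with $\varepsilon'<\varepsilon$, then let $H\to\infty$ and $\varepsilon'\uparrow\varepsilon$. ∎

For $0\le\eta\le1/2$, let $\mathcal D_\eta$ be the event that some ball through $x,y$ is empty but none of offset $<\eta$ is.

**Lemma 3.** *Fix an inside pair of sample points. Let $1\le z\le2$ and $\delta=\delta(\eta)$. Then*

$$E[z^{A_x+A_y};\mathcal D_\eta]\le\sum_{i<d}\binom{N-2}i\Big(\frac{(1+\delta)z^2v}N\Big)^i\Big(1-\frac{(Q(z)+\delta z^2)v}N\Big)^{N-2-i}.$$

*If the other points form a Poisson process of intensity $\lambda$, on $S$ or on $\mathbb R^d$, the bound is*

$$e^{-\lambda(Q(z)+\delta z^2)v}\sum_{i<d}\frac{(\lambda(1+\delta)z^2v)^i}{i!}.$$

*Proof.* Let $T=\int_Sw_z=N+(z^2-Q(z))v$. The left side is $(T/N)^{N-2}$ times the probability of $\mathcal D_\eta$ for points with density $w_z/T$. By Lemma 1, Lemma 2 applies with $\varepsilon=(1+\delta)z^2v/T$.

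In the Poisson case, discard the points outside $U$. This preserves $\mathcal D_\eta$ by Lemma 1(3). Then argue in the same way, conditionally on the number of points. ∎

**Theorem 1.** *For all $S$, $N$, $d\ge2$ and $k\ge d/\gamma_d$,*

$$P(N,k)\le EW_k\le d\,2^dN\Big(\frac{e\gamma_dk}d\Big)^de^{-\gamma_dk}.$$

*Proof.* The size of a pair has density at most $2^d/N$. For $1\le z<\zeta$, apply Markov's inequality and Lemma 3 with $\eta=0$, and integrate over $0\le v\le N/Q(z)$. The beta integrals give

$$EW_k\le2^{d-1}Nz^{-2k}\sum_{i<d}z^{2i}Q(z)^{-i-1}.$$

Take $z=\zeta^{1-\theta}$ with $\theta=d/(\gamma_dk)$. The function $u\mapsto Q(e^u)$ is concave, so $Q(z)\ge\theta$. Also $z^{2i}\le\zeta^{2d-2}<2$. ∎

## 3 Probability that two points are linked

### 3.1 An exact formula

Add a pair of size $v$ to a unit-intensity Poisson process on $\mathbb R^d$. Let $p(v)$ be the probability that this pair is a Delaunay edge.

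Let $Y=(Y_1,\dots,Y_d)$ have independent $\chi_d$ coordinates, with mean $\mu$. Let $\omega$ be independent of $Y$ and uniform on the part of the unit sphere lying in $\mathbb R_+^d$. Put $X=\langle\omega,Y\rangle$. Let $\Gamma$ have the Gamma law with shape $d$ and scale $1$.

**Lemma 4.** *We have $p(v)=\int_0^\infty f(t)\,P\big(\Gamma>v(1+t^2)^{d/2}\big)\,dt$, where $f$ is the probability density*

$$f(t)=C_d\,\frac{t^{d-2}}{(1+t^2)^{d/2}}\,E\Big[Xe^{-t^2X^2/2}\big(d-1+t^2(|Y|^2-X^2)\big)\Big],$$

$$C_d=\frac{(d/\mu)^d\,(d-1)!\,\kappa_d\kappa_{d-1}}{d\,2^d(2\pi)^{(d-1)/2}}.$$

*Proof.* Take $x=0$ and $y=2r\mathbf e$, with $|\mathbf e|=1$. Form the Voronoi cell of $0$ without using $y$. Let $c^*$ be its vertex maximizing $\langle c,\mathbf e\rangle$, and let $t$ be the tangent of the angle between $c^*$ and $\mathbf e$. The pair is linked exactly when $\langle c^*,\mathbf e\rangle\ge r$, that is, when $\kappa_d|c^*|^d\ge v(1+t^2)^{d/2}$.

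The cell is an intersection of Poisson half-spaces, with uniform normals and distances of intensity proportional to $\ell^{d-1}d\ell$. This power law is preserved, up to a constant, by independent random scaling. So we may write the half-spaces as $\{\langle g,c\rangle\le\ell\}$, where $g$ is standard Gaussian and $\ell$ has intensity proportional to $\ell^{d-1}d\ell$. The constant is fixed by the mean number $V=\kappa_d|c|^d$ of half-spaces that exclude $c$.

A vertex is optimal exactly when $\mathbf e$ lies in the cone spanned by its $d$ normals. Apply Mecke's formula and substitute $\ell_i=\langle g_i,c\rangle$, with Jacobian $|\det g|$. The density of $c^*$ is then

$$\frac{e^{-V}}{d!}\Big(\frac{Vd}{\mu|c|}\Big)^d\Psi,\qquad \Psi=E\big[|\det g|\,\mathbf 1\{\mathbf e\in\operatorname{cone}(g_1,\dots,g_d)\}\big].$$

Here $g_i=(Y_i,G_i)$ in the frame $(c/|c|,c^\perp)$, and the $G_i$ are independent standard Gaussian vectors of $\mathbb R^{d-1}$.

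Thus $\kappa_d|c^*|^d$ has the law of $\Gamma$ and is independent of the direction of $c^*$. That direction has density $d^{-2}(d/\mu)^d\Psi$ on the sphere.

Write $\Psi(\tau)$ when $\mathbf e$ is parallel to $(1,\tau)$. Parametrize the cone by $\rho\sum\omega_ig_i$, $\rho>0$. For every test function $\varphi$,

$$\int\Psi\varphi\,d\tau=2^{-d}d\kappa_d\,E\Big[(\det g)^2X^{-d}\varphi\Big(X^{-1}\sum\omega_iG_i\Big)\Big].$$

Given $\omega$ and $Y$, the vector $\sum\omega_iG_i$ is standard Gaussian. Condition it to equal $X\tau$. An orthogonal operation on the rows turns the first row of $g$ into $(X,X\tau)$ and the others into $(Y',G')$. Here $|Y'|^2=|Y|^2-X^2$, and $G'$ is an independent standard Gaussian matrix of order $d-1$.

Hence $\det g=\pm X\det(G'-Y'\tau^{T})$. After rotations, only one entry of $G'-Y'\tau^T$ has nonzero mean. So the conditional mean square of $\det g$ is $X^2(d-2)!\,(d-1+|\tau|^2|Y'|^2)$.

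The Gaussian density contributes $X^{d-1}(2\pi)^{-(d-1)/2}e^{-X^2|\tau|^2/2}$. The directions with $|\tau|\in dt$ have area $(d-1)\kappa_{d-1}t^{d-2}(1+t^2)^{-d/2}dt$. Multiplying these factors gives $f$. ∎

The diametral ball and Lemma 4 give

$$e^{-v}\le p(v)\le P(\Gamma>v)\le2^de^{-v/2}.\tag{2}$$

Moreover $P(\Gamma>vu)=(vu)^d\int_1^\infty\xi^{d-1}e^{-vu\xi}d\xi/(d-1)!$. So $p(v)/v^d$ is a Laplace transform, and is **log-convex**.

For fixed $d$ we have $EX=d\sqrt{2/\pi}$. The substitution $t=t'/\sqrt v$ and dominated convergence give, as $v\to\infty$,

$$p(v)\sim c_d\,v^{(d-1)/2}e^{-v},\qquad c_d=\sqrt{2/\pi}\;\kappa_d\,d^{(d+1)/2}(2\mu)^{-d}.\tag{3}$$

### 3.2 Large deviations in the dimension

Write $M=M(s)$, and put

$$q(s)=\frac M{1-M}-s^2,\qquad \beta(s)=\frac{e^{-q(s)/2}}M.$$

Let $\xi$ have density proportional to $e^{-s\xi-\xi^2/2}$ on $\mathbb R_+$. Integration by parts gives

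$$E\xi=\frac s{s^2+q(s)},\qquad E\xi^2=\frac{q(s)}{s^2+q(s)}.\tag{4}$$

In particular $q(s)>0$. As $s\to0$, $q(s)\to0$ and $\beta(s)\to\infty$. As $s\to\infty$, $M=1-s^{-2}+3s^{-4}+O(s^{-6})$, so $\beta(s)\to1/e$. Every $\beta>1/e$ is therefore of the form $\beta(s)$.

**Lemma 5.** *The function $I$ is continuously differentiable, and at $\beta=\beta(s)$*

$$I=\frac{1-M}M-\frac12\ln\Big(1+\frac{q(s)}{s^2}\Big),\qquad I'=(1-M)e^{q(s)/2}>0.$$

*Also $I(\beta)\le\beta$, while $I(\beta)/\beta$ and $I'(\beta)$ tend to $1$ at infinity.*

*If $d\to\infty$ and $v/d\to\beta\in(1/e,\infty]$, then, with $I'(\infty)=1$,*

$$\ln p(v)=-dI(v/d)+o(v),\qquad (\ln p)'(v)\to-I'(\beta).$$

*Proof.* Suppose first that $\beta<\infty$, and put $q=dt^2$.

*Reduction.* Stirling's formula gives $C_d=(\pi d/2)^{d/2}e^{O(\ln d)}$. So for $q_0$ small, the range $q<q_0$ contributes at most $e^{-Cd}$ to $p(v)$, with $C$ as large as we wish. By (2), the same holds for $q>q_1$ with $q_1$ large.

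Let $\sigma=\sum\omega_i\le\sqrt d$. By Gaussian concentration, $|Y-\sqrt d\,\mathbf 1|\le d^{3/4}$ outside an event of probability at most $e^{-d^{3/2}/4}$. In that case $X=\sqrt d\,\sigma+O(d^{3/4})$. Also $X\ge\min Y_i\ge1$ with probability tending to one. Hence, uniformly for $q\in[q_0,q_1]$,

$$f(\sqrt{q/d})=e^{o(d)}(\pi q/2)^{d/2}\,Ee^{-q\sigma^2/2}.$$

*The angular integral.* Fix $s>0$, and put $\varrho^2=q/(q+s^2)$ and $A=s\varrho\sqrt d$. We have

$$-q\sigma^2/2\le A^2/(2q)-A\sigma,\tag{5}$$

with equality at $\sigma=A/q$. Restricting the next integral to a shell of radius $\varrho\sqrt d$ and unit thickness gives

$$(M/s)^d=\int_{\mathbb R_+^d}e^{-s\sum\xi_i-|\xi|^2/2}d\xi\ \ge\ e^{o(d)}(\pi e/2)^{d/2}\varrho^de^{-d\varrho^2/2}\,Ee^{-A\sigma}.\tag{6}$$

Together these yield

$$f(\sqrt{q/d})\le e^{o(d)}M^d(1+q/s^2)^{d/2}.\tag{7}$$

Suppose now that $q=q(s)+O(1/d)$. By (4) and the law of large numbers, all but a vanishing fraction of the integral in (6) comes from points with $|\xi|\sim\varrho\sqrt d$ and $\sum\xi_i/|\xi|\sim A/q$. There (5) is an equality up to $o(d)$. So for these $q$, (7) is an equality up to a factor $e^{o(d)}$.

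*The rate.* Chernoff's bound is $P(\Gamma>u)\le M^{-d}e^{-(1-M)u}$. With (7), it gives $\limsup d^{-1}\ln p(v)\le-\inf_q\Phi(q,s,\beta)$ for every $s$. So the limit superior is at most $-I(\beta)$.

Now choose $s$ with $\beta(s)=\beta$, and integrate only over $q=q(s)+O(1/d)$. There $v(1+t^2)^{d/2}\sim d/M$, where Chernoff's bound is sharp up to $e^{o(d)}$. Thus $\liminf d^{-1}\ln p(v)\ge-\Phi(q(s),s,\beta)$.

The function $\Phi$ is convex in $q$, and its derivative vanishes at $q(s)$. Hence $\Phi(q(s),s,\beta)=\inf_q\Phi(q,s,\beta)\le I(\beta)$. The two bounds therefore agree, which proves the rate and the formula for $I$.

By (2), $I(\beta)\le\beta$ and $I(\beta)\sim\beta$. The rate statement for $\beta=\infty$ also follows from (2).

*Derivatives.* By log-convexity of $p(v)/v^d$, the function $I(\beta)+\ln\beta$ is concave. At $\beta(s)$, the function $I$ is touched from below by $\beta\mapsto\min_q\Phi(q,s,\beta)$. This minorant is smooth there, because the minimum is interior and nondegenerate. So $I$ is continuously differentiable, with the stated derivative. Since $\beta(s)\to\infty$ forces $s\to0$, we have $I'\to1$.

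Finally, the convex functions $u\mapsto v^{-1}\ln(p(uv)/u^d)$ converge near $u=1$ to a differentiable limit. This limit is $-(I(\beta u)+\ln u)/\beta$, or $-u$ if $\beta=\infty$. Their derivatives at $1$ therefore converge to its derivative. ∎

## 4 The number of neighbors in growing dimension

### 4.1 Hypothesis and notations

Define $R$ by $\kappa_dR^d=\ln N$. Throughout this section we assume:

**(H)** $d=d_N\to\infty$, and $S=S_N$ is convex and contains a ball of radius $5R$.

Let $n(v)$ be the volume of the set of $x$ for which $(x,x+2r\theta)$ is inside, averaged over unit vectors $\theta$, where $\kappa_dr^d=v$. The effective sample size is $n=n(\ln N)$. Put

$$\alpha_N=\ln2+\frac{\ln n}d,\qquad \beta_N=I^{-1}(\alpha_N),$$

and define $v_N$ by

$$2^{d-1}\int_{v_N}^\infty n(u)p(u)\,du=1.$$

### 4.2 Theoretical study

**Lemma 6.** *We have $n\ge(2/5)^dN\ge2^d$, $\beta_N\ge\ln4$ and $v_N\sim d\beta_N\asymp\ln N$. For each real $\tau$,*

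$$2^{d-1}\int_{v_N+\tau/I'(\beta_N)}^\infty n(u)p(u)\,du\to e^{-\tau}.$$

*The range $u>v_N+\sqrt{v_N}$ contributes $o(1)$ to this integral. Moreover $2^d\int_{v_N+O(1)}^\infty p=O(1/n)$.*

*Proof.* Fix $\theta$, and let $\mathcal C_\ell$ be the set of $x$ for which $(x,x+\ell\theta)$ is inside. These sets decrease with $\ell$, and $\mathcal C_{10R/3}$ is nonempty.

By convexity, $(1-t)\mathcal C_\ell+t\,\mathcal C_{\ell'}\subset\mathcal C_{(1-t)\ell+t\ell'}$. Hence $\operatorname{vol}\mathcal C_\ell/(10R/3-\ell)^d$ is nondecreasing on $[0,10R/3)$. This gives $n\ge(2/5)^dN$, and (H) gives $N\ge5^d$. For large $N$ it also gives

$$(u/u')^2\,n(u)\le n(u')\le n(u)\qquad\text{when }u\le u'\text{ are of order }\ln N.$$

It follows that $\beta_N\ge\alpha_N\ge\ln4$ and $d\beta_N\asymp d\alpha_N\asymp\ln N$.

Let $v\asymp\ln N$ with $v\ge d$. Lemma 5, applied along subsequences, shows that $(\ln p)'\le-c<0$ on $[v,10v]$. It also shows that $(\ln p)'(u)\sim-I'(v/d)$ for $u\sim v$. By (2), the range $u>10v$ is negligible. Therefore

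$$\int_v^\infty n(u)p(u)\,du\sim\frac{n(v)p(v)}{I'(v/d)},$$

and the integral is carried by $[v,v+\sqrt v]$. All the assertions now follow from Lemma 5. ∎

Let $V^*$ be the largest size of an inside Delaunay edge.

**Lemma 7.** *We have $V^*/v_N\to1$ in probability. If $d/\ln\ln N\to\infty$, then $P\big(I'(\beta_N)(V^*-v_N)\le\tau\big)\to\exp(-e^{-\tau})$.*

*Proof.* By passing to subsequences, we may assume that $d/\ln\ln N\to\infty$ or that $d=O(\ln\ln N)$.

*Step 1: Poissonization.* Couple Poisson processes $\Pi_-\subset\Pi\subset\Pi_+$ on $S$, of intensities $1-N^{-1/3}$, $1$ and $1+N^{-1/3}$. We can arrange that, with probability tending to one, the sample lies between $\Pi_-$ and $\Pi_+$.

Let $\eta=1/200$, and let $F$ be the event that some ball of offset at most $\eta$ is empty. By Lemma 1(2), $\delta(\eta)\to\infty$. So for $v\ge d$ and intensity $\lambda\in[1/2,2]$, Lemma 3 with $z=1$ gives $P(\mathcal D_\eta)\le e^{-3v}$, both on $S$ and on $\mathbb R^d$.

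The event $F$ depends only on the points in $U$. By (2), for an inside pair, both $F$ and the Delaunay event on $S$ have probability $(1+o(1))p(\lambda v)$.

Put $u=v_N+\tau/I'(\beta_N)$ and $J=(u,v_N+\sqrt{v_N}]$. Define three counts of inside pairs:

- $Z_+$ counts the pairs of $\Pi_+$ of size $>u$ that have a ball empty of $\Pi_-$.
- $Z$ counts the pairs of $\Pi$ of size in $J$ that satisfy $F$ for $\Pi$.
- $Z_-$ counts the pairs of $\Pi_-$ of size in $J$ that satisfy $F$ for $\Pi_+$.

Since $v_NN^{-1/3}\to0$, Mecke's formula and Lemma 6 show that all three means tend to $e^{-\tau}$.

Both $Z$ and the number of inside Delaunay edges of the sample with size $>u$ lie between $Z_-$ and $Z_+$. So these two numbers agree with probability tending to one. In particular, $V^*\le v_N+O_P(1)$.

*Step 2: the case $d/\ln\ln N\to\infty$.* Here $v_N=e^{o(d)}$. We show that the $j$-th factorial moment of $Z$ tends to $e^{-j\tau}$.

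Let $r$ be the radius corresponding to size $v_N$. For a pair of size in $J$, the event $F$ depends only on its *window*, the ball of radius $1.006r$ about its midpoint. Call two pairs *far* if their midpoints are at least $r/4$ apart. Their windows then meet inside a ball of radius $0.999r$, whose volume is $o(1)$.

For $j$ mutually far pairs, with no endpoints added to the process,

$$P(F_1\cap\dots\cap F_j)=(1+o(1))\prod P(F_i).\tag{8}$$

Indeed, ignoring the points in the overlaps produces larger, independent events $F_i'$. On the independent event that the overlaps are empty, which has probability $1-o(1)$, the $F'_i$ coincide with the $F_i$. Adding endpoints can only decrease the left side of (8).

Expand the factorial moment by Mecke's formula, according to the graph formed by the $j$ pairs. For an upper bound, keep only a spanning forest. Order its edges so that each brings one new vertex, except the first edge of each component, which brings two.

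Call an edge *near* if it is not far from some earlier edge. Keep the condition $F$ only for the other edges, apply (8), and integrate from the last edge to the first. The contributions are:

| Edge | Two new vertices | One new vertex |
|---|---|---|
| not near | $O(EZ)=O(1)$ | $O(2^d\int_Jp)=O(1/n)$ |
| near | $O(4^{-d}v_N\cdot2^d\lvert J\rvert)$ | $O(2^{-d}v_N)$ |

All entries except the first tend to zero. So only mutually far pairs with distinct endpoints contribute.

The same estimates let us discard tuples in which an endpoint of one pair lies in the window of another. Their weight is $O(1.006^dv_N/n)=o(1)$. For the remaining tuples the added endpoints have no effect, and (8) gives $(EZ)^j+o(1)$. Hence $Z$ converges in law to a Poisson variable with mean $e^{-\tau}$.

*Step 3: the case $d=O(\ln\ln N)$.* Here $v_N\sim\ln N$, and only the lower bound on $V^*$ remains.

The points at distance at least $4R$ from the complement of $S$ include a translate of $S/5$. So we can choose $N^{1-o(1)}$ of them that are $2R$-separated.

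Fix $0<\varepsilon<1$ and a unit vector $\mathbf e$. Put $\kappa_d\rho^d=(1-\varepsilon)\ln N$ and $\varepsilon'=\varepsilon/(3d)$. At each chosen point $o$, consider the event that $\Pi_+$ has exactly two points in $B(o,\rho)$, that both belong to $\Pi_-$, and that one lies in each ball $B(o\pm(1-2\varepsilon')\rho\mathbf e,\varepsilon'\rho)$.

These events are independent, and each has probability $N^{-1+\varepsilon-o(1)}$. So one of them occurs with probability tending to one. The diametral ball of the two points lies in $B(o,\rho)$. They therefore form an inside Delaunay edge of size at least $(1-\varepsilon)^2\ln N$. ∎

**Theorem 2.** *Under (H),*

$$\frac K{d\,2^d\,I^{-1}(\alpha_N)}\to1\quad\text{in probability}.$$

*If moreover $d/\ln\ln N\to\infty$, then*

$$\sup_{k\ge1}\Big|P(N,k)-1+\exp\big(-e^{-I'(\beta_N)(2^{-d}k-v_N)}\big)\Big|\to0.$$

*Proof.* For an inside pair, $A_x$ is $\mathrm{Bin}(N-2,2^dv/N)$. Apply Bernstein's inequality and a union bound. With probability tending to one, all inside pairs satisfy

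$$|A_x-2^dv|\le C\big(\sqrt{2^dv\ln N}+\ln N\big).$$

Hence $K=2^dV^*+O_P(2^{d/2}\ln N)$. The error is always $o(2^dv_N)$, and it is $o(2^d)$ when $d/\ln\ln N\to\infty$. Lemma 7 concludes the proof. The convergence is uniform because the limit law is continuous. ∎

**Corollary 1.** *Under (H), $K\sim2^d\ln N$ in probability if $d=o(\ln N)$. If $S$ is a ball and $N^{1/d}\to A\in(5,\infty)$, then*

$$\frac K{d\,2^d}\to I^{-1}\Big(\ln2+\tfrac12\ln\big((A-2)^2-1\big)\Big)\quad\text{in probability}.$$

*Proof.* The first claim follows from $I(\beta)\sim\beta$. For the ball, $n$ is the volume of the intersection of two balls of radius $(A-2+o(1))R$ with centers $2R$ apart. So $n^{1/d}\to\sqrt{(A-2)^2-1}$. ∎

## 5 The number of neighbors in fixed dimension

Here $d\ge2$ is fixed, and $S$ is a dilate of a fixed compact set of positive volume whose boundary has volume zero. The fluctuations of $A_x$ and $A_y$ now matter. Put

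$$\Lambda(N,k)=\Theta_d\,N\,k^{d/2-1}e^{-\gamma_dk},\qquad \Theta_d=\frac{2^{d-2}c_d\,\zeta^{(d+1)/2}}{(\zeta-1)^2\sqrt{\pi b}\,(a\zeta+b)^{d/2}}.$$

**Theorem 3.** *If $\Lambda(N,k_N)\to\lambda\in(0,\infty)$, then $W_{k_N}$ converges in law to a Poisson variable with mean $\lambda$. Consequently*

$$\sup_{k\ge1}\big|P(N,k)-1+e^{-\Lambda(N,k)}\big|\to0.$$

*Proof.* The second assertion follows from the first by subsequences and monotonicity in $k$.

For the first, note that $k\asymp\ln N$ and $Ne^{-\gamma_dk}=O(1)$. Put

$$\nu=a\zeta^2+b\zeta,\qquad v_0=k/\nu,\qquad h=\ln^2k,\qquad \eta=h/\sqrt k.$$

The notation $\tilde O$ hides powers of $\ln k$. Let $F$ be the event that some ball of offset at most $\eta$ is empty. Call a pair *regular* if it is inside, satisfies $F$, and has $|v-v_0|\le h\sqrt k$. Whether a pair is regular and suppressed depends only on the points in $U$.

*Step 1: irregular edges are negligible.* Lemma 3 with $z=1$ disposes of sizes $v>k^2$.

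For $v\le k^2$, it bounds the probability of being a suppressed edge by $k^{O(1)}z^{-2k}e^{-Q(z)v}$. Take $z=\zeta e^\theta$, with $\theta=\pm k^{-1/2}$ of the sign of $v_0-v$. Since $Q(z)=-2\nu\theta+O(\theta^2)$, the exponent is

$$-\gamma_dk-2\nu|v-v_0|/\sqrt k+O(v/k).$$

This gains a factor $e^{-ch}$ when $|v-v_0|>h\sqrt k$. For the other sizes, Lemma 3 with $z=\zeta$ gains $e^{-ch^2}$ on $\mathcal D_\eta$. Both gains beat every power of $k$. So the expected number of irregular suppressed inside edges tends to zero.

*Step 2: the mean in the Poisson model.* In Steps 2 to 4 we use a unit-intensity Poisson process on $\mathbb R^d$. Let $\tilde P$ be the law of the process with intensity $w_\zeta$. Since $Q(\zeta)=0$, for every event $G$,

$$P(G,\,A_x\ge k,\,A_y\ge k)=e^{\zeta^2v-\gamma_dk}\sum_{i,j\ge0}\zeta^{-i-j}\,\tilde P(G,\,A_x=k+i,\,A_y=k+j).\tag{9}$$

Each ball of offset at most $\eta$ has volume $O(k\eta^{d+1})=o(1)$ outside $L$. So raising the intensity to $\zeta^2$ everywhere leaves a chosen empty ball empty with probability $1-o(1)$. By Lemma 3 and (3),

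$$\tilde P(F)\sim c_d(\zeta^2v)^{(d-1)/2}e^{-\zeta^2v}.$$

Cover the centers of offset at most $\eta$ by an $r/k$-net $(o_l)$ of $\tilde O(k^{(d-1)/2})$ such centers. Put $D_l=B(o_l,r(1-1/k))$. Then $F$ implies that some $D_l$ is empty, and $\tilde P(D_l\text{ empty})=O(e^{-\zeta^2v})$.

Split $A_x,A_y$ into inner and outer counts, according to the ball $D^+$ of radius $r(1+2\eta)$ about the midpoint. The event $F$ depends only on the points in $D^+$.

Given that $D_l$ is empty, each inner count is Poisson with mean $\tilde O(\sqrt k)$. This mean and the corresponding outer mean add up to $\nu v+O(1)$. Now take a union bound over $l$. Given $F$, each inner count plus the outer mean is $\nu v+O(k^{1/3})$, except with probability smaller than every power of $1/k$.

The outer counts are independent of the points in $D^+$. They have the form $(P_0+P_1,P_0+P_2)$, where $P_0,P_1,P_2$ are independent Poisson variables. Their means are $a\zeta^2v_0$, $b\zeta v_0$ and $b\zeta v_0$, up to $\tilde O(\sqrt k)$.

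The two-dimensional local limit theorem, with its uniform error $O(k^{-3/2})$, gives

$$\tilde P(A_x=k+i,\,A_y=k+j\mid F)=\varphi(k-\nu v,\,k-\nu v)+O\big((k^{1/3}+i+j)k^{-3/2}\big).$$

Here $\varphi$ is the centered Gaussian density with variances $\nu v_0$ and covariance $a\zeta^2v_0$.

Over the regular sizes, the main term integrates to $(1+o(1))\nu^{-1}(4\pi b\zeta v_0)^{-1/2}$. The error, summed as in (9), integrates to $o(k^{-1/2})$. The boundary of $S$ is negligible, so inside pairs have intensity $(1+o(1))2^{d-1}N\,dv$. The mean number of regular suppressed edges is therefore asymptotic to

$$2^{d-1}N\,\frac{c_d(\zeta^2v_0)^{(d-1)/2}e^{-\gamma_dk}}{(1-1/\zeta)^2\,\nu\sqrt{4\pi b\zeta v_0}}=\Lambda(N,k).$$

*Step 3: there are no clusters.* Fix $C$. Let $G$ be the event that $F$ holds and that a longer regular pair $x'y'$ has its midpoint within $Cr$ of that of $xy$. Condition under $\tilde P$ on $D_l$ being empty.

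Suppose first that the empty ball of $x'y'$ is not contained in $B(o_l,r(1+h/k))$. It then contains an empty ball of radius $r$ whose center is at distance between $hr/k$ and $O(r)$ from $o_l$.

Use an $r/k$-net of $O(k^d)$ centers and shrink the radii by $r/k$. Each relevant ball has volume at least $ch$ outside $D_l$. So this case has conditional probability $O(k^de^{-ch})$.

Otherwise $x'$ and $y'$ lie in the closed shell about $o_l$ between the radii $r(1-1/k)$ and $r(1+h/k)$. This shell has volume $O(h)$. Since $|x'-y'|\ge2r$, the parallelogram identity gives

$$|x'+y'-2o_l|=O\big(r\sqrt{h/k}\big).$$

Given one of the two points, the other thus lies in a set of volume $\tilde O(k^{-(d-1)/2})$. At least one of them differs from $x$ and $y$. So such a pair exists with conditional probability $\tilde O(k^{-(d-1)/2})$.

This last event depends only on the points in $D^+$, and the outer counts take any given value with probability $O(1/k)$. Summing over $l$ gives

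$$\tilde P(G,\,A_x=k+i,\,A_y=k+j)=\tilde O(1/k)\,e^{-\zeta^2v}.$$

By (9), the mean number of regular suppressed edges for which $G$ holds is $\Lambda\cdot\tilde O(k^{-(d-1)/2})=o(1)$.

*Step 4: Poisson approximation.* Tile space by cubes whose side is the radius corresponding to size $v_0$. Let $\xi_m$ indicate that cube $m$ contains the midpoint of a regular suppressed edge. Each $\xi_m$ is independent of the family of indicators outside a neighborhood of boundedly many cubes.

By the Chen–Stein theorem [11, Theorem 1], the total variation distance from $\sum\xi_m$ to the Poisson law with the same mean is at most

$$2\sum E\xi_m\,E\xi_{m'}+2\sum_{m\ne m'}E\xi_m\xi_{m'},$$

where both sums run over neighboring cubes. The first sum is $O(k/N)$. The second is $o(1)$ by Step 3. By Step 3 again, $\sum\xi_m$ differs from the number of regular suppressed edges by $o(1)$ in mean.

*Step 5: return to the sample.* Use the coupling $\Pi_-\subset\Pi\subset\Pi_+$ of Lemma 7. The regular suppressed edges of the sample and of $\Pi$ can differ only if some inside pair of $\Pi_+$ of regular size has all three of the following properties:

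- it satisfies $F$ for $\Pi_-$;
- it has $A_x,A_y\ge k$ in $\Pi_+$;
- it has a point of $\Pi_+\setminus\Pi_-$ in $U$, possibly an endpoint.

Apply Markov's inequality with $\zeta^{A_x+A_y}$, Lemma 3 for $\Pi_-$, and the independence of $\Pi_+\setminus\Pi_-$. The mean number of such pairs is at most $k^{O(1)}Ne^{-\gamma_dk}N^{-1/3}=o(1)$. With Step 1, this proves the theorem. ∎

**Corollary 2.** *Under the hypotheses of this section, $\gamma_dK=\ln N+(d/2-1)\ln\ln N+O_P(1)$.*

## 6 Some examples

**The plane.** Here $a\approx0.5640$, $b\approx2.4360$, $\zeta\approx1.1641$ and $c_2=2/\sqrt\pi$. Thus $\Lambda(N,k)\approx6.15\,N\,(0.7379)^k$, and $K$ grows like $3.29\ln N$. The rule of [1] asks for $5.21\ln N$.

**A ball with $N=6^d$.** Lemma 5 at $s=1/4$ gives $M\approx0.25946$, $\beta\approx3.338$ and $I\approx1.992$. Since $\ln(2\sqrt{15})\approx2.047$, Corollary 1 shows that $K>3.3\,d\,2^d$ with probability tending to one.

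Take $k=3d\,2^d$. Then $P(N,k)\to1$. The bound (1) tends to $0$, because $1.5\ln6<3$. So (1) does not hold in all dimensions.

## 7 Conclusions and perspectives

The rule $1.5\ln N/|\ln(1-2^{-d})|$ is wasteful in fixed dimension and can be insufficient when $d\asymp\ln N$. Theorem 1 gives a choice of $k$ that is safe in every case. Under their respective hypotheses, Theorems 2 and 3 give the true threshold.

The following points are not settled here.

- **On the value of $k$.** When $d\to\infty$ with $d=O(\ln\ln N)$, we obtain only the first order of $K$. The centering $v_N$ is an exact integral, which we evaluate only to first order.
- **On the model.** As in the theorem of [1], the sample is uniform, the support is full-dimensional, and only inside edges are considered. In growing dimension, convexity is used in Lemma 6 and in Step 3 of Lemma 7. It would be interesting to remove it.
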